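# The Cost of a Shortlist Parity Constraint: Sharp Bounds and Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

A gender parity constraint on a shortlist replaces some applicants with others who have lower screening scores. If men and women are statistically identical and nobody is biased, one expects hire quality to fall. Parasurama and Ipeirotis (2023) report this for a 2-stage model in which the hiring manager ranks the shortlist by her own score alone. We show that the conclusion can fail, and we determine how large the effect can be in each direction.

Let $p<1/2$ be the proportion of women among applicants, let $c=1/2+p$, and let $K$ be the shortlist size. Assume that quality is nonnegative, that expected quality increases with both scores, and that the manager's score increases stochastically with the screening score. As $K$ grows with the number of hires fixed, parity retains at least a fraction $c-o(1)$ of expected quality. If the scores also have a monotone likelihood ratio, parity multiplies expected quality by at most $1/c+o(1)$. Both constants are best possible. Without the likelihood ratio condition, the largest factor for a single hire is $(1+o(1))\,c^c(1-c)^{1-c}K^{1-c}$, which is unbounded.

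For a single hire and jointly normal, nonnegatively correlated quality and scores, we also find exactly which correlations make the cost nonnegative for all pools and shortlist sizes.

## 1 Introduction

Employers that want a more diverse workforce often regulate the interview pool and leave the final choice to a manager. The Rooney Rule is one such policy, and a screening algorithm that must shortlist equally many men and women is another. A firm considering such a policy needs to know what it will do to the quality of its hires.

Parasurama and Ipeirotis (2023) study this question with identically distributed groups, an unbiased screener, and an unbiased manager. They define the *cost of parity* as the drop in the expected true quality of the hire. From numerical results for a Gaussian copula, they conclude that this cost is always nonnegative (their Section 4.6).

However, a shortlisted candidate affects the outcome in two ways. He may be the best person to hire. He may also beat a better person at the interview, because the manager does not use what the screener knew. Replacing him with a weaker candidate reduces both possibilities, and either effect can dominate.

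We solve for the extremes of this trade-off. Let $\rho$ be the ratio of expected hire quality with parity to expected hire quality without it, at the same shortlist size $K$. The two shortlists share about a fraction $c=1/2+p$ of their members. This one number determines the range of $\rho$ in both classes of positively dependent models defined in Section 3.1.

**Table 1: Range of $\rho$ for a single hire as $K\to\infty$**

| Class of models | Infimum | Supremum |
|---|---|---|
| Monotone likelihood ratio | $c+o(1)$ | $1/c+o(1)$ |
| Monotone | $c+o(1)$ | $(1+o(1))\,c^c(1-c)^{1-c}K^{1-c}$ |

We make two further contributions, both for a single hire. First, in some monotone models parity beats the unconstrained shortlist of *every* length, although never by more than a factor of 2. Second, in the jointly normal model with nonnegative correlations, we give a necessary and sufficient condition for the cost to be nonnegative at all sizes. The condition fails whenever the two scores are positively but imperfectly correlated and an informative screener is at least as accurate as the manager.

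Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 discusses their implications. The longer proofs are in Appendix A.

## 2 Related Work

Quotas are known to improve quality when groups are evaluated differently. Kleinberg and Raghavan (2018) show this for the Rooney Rule under implicit bias, and Celis et al. (2020) extend it to rankings. Emelianov et al. (2020) obtain a gain without bias, by letting the variance of evaluations differ across groups. In our setting, quality and both scores have the same joint law in the two groups. Emelianov et al. (2019) bound a different price in multistage selection, that of imposing fairness at every stage rather than only the last, when all stages are optimized.

The closest work is by Parasurama and Ipeirotis. Our model is that of their 2023 paper, and the jointly normal specification is from its 2025 revision. Their 2026 paper compares screening with random shortlisting and with assessing everyone, in a Gaussian threshold model. It identifies the boundary $\theta=\theta^S/\theta^H$, in the notation below. Its Proposition 4 shows that below this boundary, some screening beats assessing everyone at a fixed selection rate. That boundary, and the benefit of removing candidates with low screening scores, are due to them. We show that the same boundary governs the cost of parity in finite pools, where candidates are replaced rather than removed.

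The idea that withholding options can help a noisy chooser also appears in Donahue et al. (2024), who study the length of an algorithm's list. It resembles cannibalization in assortment planning (Talluri and van Ryzin 2004). Like Donahue et al., we use arguments that swap two candidates. We know of no earlier sharp bounds on the gain or loss from parity with identical groups.

## 3 Model

There are $n$ applicants, of whom $pn$ are women, where $0<p<1/2$. Each applicant has a true quality $Q$, a screening score $S$, and a hiring manager score $H$. The triples $(Q,S,H)$ are i.i.d. and independent of gender. To exclude ties, the law of $S$ and the conditional laws of $H$ given $S$ are continuous.

The shortlist has $K=2k$ places, where $k\le pn$. The *unconstrained list* $U$ holds the top $K$ applicants by $S$. The *parity list* $P$ holds the top $k$ women and the top $k$ men. The manager hires the $n_h\le k$ members of the list with the highest $H$.

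Let $V_{\rm free}$ and $V_{\rm par}$ be the expected total quality of the hires from the two lists. The cost of parity is $V_{\rm free}-V_{\rm par}$. Unless stated otherwise, asymptotic statements are for $k\to\infty$ with $p$ and $n_h$ fixed, uniformly over admissible $n$.

**Table 2: Table of Notations**

| Symbol | Definition |
|---|---|
| $q(s,h)$ | $E[Q\mid S=s,H=h]$ |
| $\rho$ | $V_{\rm par}/V_{\rm free}$ |
| $c$ | $1/2+p$ |
| $C=U\cap P$ | Candidates on both lists |
| $D=U\setminus P$ | Candidates displaced by parity |
| $A=P\setminus U$ | Candidates added by parity |

### 3.1 Dependency between Quality and Scores

**Definition (Monotone model).** A model is *monotone* if $Q\ge0$, $0<E[Q]<\infty$, the function $q$ is nondecreasing in both arguments, and the law of $H$ given $S=s$ is stochastically nondecreasing in $s$.

**Definition (MLR model).** A monotone model has a *monotone likelihood ratio* (MLR) if $H$ has conditional densities satisfying
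$$f(h\mid s)f(h'\mid s')\ge f(h'\mid s)f(h\mid s')\qquad\text{for } s>s',\ h>h'.$$

**Definition (Gaussian model).** In a *Gaussian model*, $(Q,S,H)$ is jointly normal with standard marginals. The correlations are $\theta=\mathrm{Corr}(S,H)\in[0,1)$, $\theta^S=\mathrm{Corr}(Q,S)\ge0$, and $\theta^H=\mathrm{Corr}(Q,H)\ge0$.

In a Gaussian model, with $\sigma^2=1-\theta^2$,
$$q(s,h)=\alpha s+\beta h,\qquad \alpha=\frac{\theta^S-\theta\theta^H}{\sigma^2},\qquad \beta=\frac{\theta^H-\theta\theta^S}{\sigma^2},\qquad \alpha+\theta\beta=\theta^S. \tag{3.1}$$
Write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail. Replacing $Q$ with $\Phi(Q)$ gives the Gaussian copula model with uniform quality. It is an MLR model when $\alpha,\beta\ge0$.

## 4 Theoretical Results

### 4.1 Fixing the Screening Scores – A Baseline

Condition on the screening scores $s_1>\dots>s_n$ and label applicants by rank. The manager's scores $H_r$ are then independent, with distribution functions $F_r$. The genders form a uniformly random arrangement, independent of scores and qualities. Write $q_r(h)=q(s_r,h)$, and let $V(L)$ be the conditional expected total quality of the hires from a list $L$.

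We generate $H_r=F_r^{-1}(Z_r)$ from independent uniforms $Z_r$. When candidate $j$ is replaced by $j'>j$, we give $j'$ the uniform of $j$. Each list then has the correct law, and in a monotone model $H_{j'}\le H_j$. We call this the *replacement coupling*.

We often use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance. In particular, $\sum a_rb_r\ge(\sum a_r)(\sum b_r)/K$ for nonincreasing sequences of length $K$.

**Lemma 1.** *Suppose the $H_r$ are independent and stochastically nonincreasing in $r$. If $w\ge0$ is nondecreasing in both arguments, then $E[w(s_r,H_r)\mathbf 1\{r\text{ is hired from }L\}]$ is nonincreasing in $r\in L$.*

*Proof.* Take $r<r'$ in $L$ and exchange $Z_r$ with $Z_{r'}$, which preserves probability. The new score of $r$ is at least the old score of $r'$. The new score of $r'$ is at most the old score of $r$. So if $r'$ was hired before the exchange, $r$ is hired after it, with at least as large a value of $w$. □

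Let $X_j$ count the women among the top $j$ applicants, and let $\Delta=\max_{j\le K}|X_j-pj|$.

**Lemma 2.** *The set $C$ contains $\{1,\dots,k\}$, and $|C|=K-|X_K-k|$ is within $\Delta$ of $cK$. For $j\le K$,*
$$|C\cap\{1,\dots,j\}|\ge cj-\Delta.$$
*Moreover, $\Pr(\Delta+1>k^{2/3})\le e^{-\Omega(k^{1/3})}$.*

*Proof.* For $j\le K$, the number of members of $C$ among the top $j$ is
$$\min(X_j,k)+\min(j-X_j,k)=\min\{j,\ k+\min(X_j,j-X_j)\}.$$
Taking $j=k$ and $j=K$ gives the first claims. Both $X_j$ and $j-X_j$ are at least $pj-\Delta$, and $k\ge j/2$, which gives the inequality. Finally, Hoeffding's (1963) bound $\Pr(|X_j-pj|\ge t)\le2e^{-2t^2/j}$ holds for sampling without replacement. Sum it over $j$. □

### 4.2 The Largest Loss

**Proposition 1.** *In every monotone model,*
$$\rho\ \ge\ \frac{E|C|}{K}=c+o(1).$$
*There are MLR models with $\rho\le c+o(1)$.*

*Proof.* Let $v_r=E[q_r(H_r)\mathbf 1\{r\text{ is hired from }U\}]$. Under the replacement coupling, a member of $C$ who is hired from $U$ is also hired from $P$. Hence $V(P)\ge\sum_{r\in C}v_r$.

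By Lemma 1, $v_r$ is nonincreasing in $r$. So is $\Pr(r\in P)$: by exchangeability, it is the probability that fewer than $k$ of applicants $2,\dots,r$ share the gender of applicant 1. Averaging over genders and applying Chebyshev's inequality,
$$E\,V(P)\ge\sum_{r\le K}\Pr(r\in P)\,v_r\ge\frac{E|C|}{K}\,V(U).$$
Now average over the scores. Appendix A.3 gives the matching example. □

### 4.3 The Largest Gain under a Monotone Likelihood Ratio

**Proposition 2.** *In every MLR model,*
$$\rho\ \le\ E\left[\frac{K-n_h+1}{|C|-n_h+1}\right]=\frac1c+o(1).$$
*There are MLR models with $\rho\ge1/c-o(1)$.*

Displacing a candidate helps only when he would have beaten someone with a higher screening score. Under MLR, such an upset is no more likely than the same outcome with the two candidates exchanged, and this limits the gain from each replacement. The proof is in Appendices A.1 and A.3.

Both bounds apply at finite sizes. The average posting in Parasurama and Ipeirotis (2023) has $n=233$, $K=36$ and $n_h=7$. With 70 women, the bounds place $\rho$ between approximately 0.80 and 1.33 in every MLR model.

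### 4.4 The Largest Gain in Monotone Models

Dropping the likelihood ratio condition leaves the largest loss asymptotically unchanged, but makes the largest gain unbounded.

**Proposition 3.** *For $n_h=1$, the supremum of $\rho$ over monotone models is*
$$(1+o(1))\left(\tfrac12+p\right)^{\frac12+p}\left(\tfrac12-p\right)^{\frac12-p}K^{\frac12-p}.$$

To see where the exponent comes from, consider an exceptional applicant who reliably interviews well. Each strong rival has a small chance of interviewing better. Suppose the exceptional applicant survives $K$ strong rivals with probability of order $1/K$. Parity leaves only $cK$ strong rivals, so this probability rises to order $K^{-c}$. Appendix A.3 constructs the example, and Appendix A.2 proves that no monotone model improves on it, even in the leading constant.

### 4.5 Length of the Shortlist

In that example, the firm could also gain by shortening its unconstrained list. The next result shows that changing the length cannot always replicate parity. Let $V_j$ be the expected quality of the hire from the top $j$ applicants by $S$.

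**Proposition 4.** *Let $n_h=1$. In every monotone model, $V_{\rm par}\le2V_k$. For each $p<1/2$ there is a constant $d_p>0$ such that, for all large $k$, some monotone model satisfies*
$$V_{\rm par}\ge(1+d_p)\max_{1\le j\le n}V_j.$$

*Proof.* Split $P$ into $L=\{1,\dots,k\}$ and $L'=P\setminus L$. The hire from $P$ is the hire from one of the two parts, so $V(P)\le V(L)+V(L')$. Under the replacement coupling, the hire from $L$ has both scores at least as high as the hire from $L'$. Hence $V(L')\le V(L)$. The example is in Appendix A.3. □

### 4.6 The Sign of the Cost in the Gaussian Model

**Proposition 5.** *In a Gaussian model with $n_h=1$, the cost of parity is nonnegative for all admissible $(n,p,k)$ if and only if*
$$\theta=0\qquad\text{or}\qquad\theta^S\le\theta\,\theta^H.$$
*If neither condition holds, fix $0<\gamma<p<1/2$ and let $k/n\to\gamma$. Then the cost is strictly negative for all large $n$.*

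The proof is in Appendices A.4 and A.5. It determines the sign of the cost in these large pools, and we do not claim that the gain there is large.

**Corollary.** *In a Gaussian model with $n_h=1$, $\theta>0$ and $\theta^S\ge\theta^H>0$, parity strictly improves expected hire quality for some pool and shortlist sizes.*

A reversal also occurs for two-person shortlists, including with the uniform quality scale of the 2023 paper.

**Proposition 6.** *Let $K=2$ and $n_h=1$. Fix any admissible $n$ and $p$ and any $\theta^S>0$, and set $\theta^H=\theta\theta^S$. For $\theta<1$ sufficiently close to 1, the cost of parity is strictly negative, both in the Gaussian model and in the Gaussian copula model with uniform quality.*

The proof is in Appendix A.6.

## 5 Discussion and Conclusion

First, a fall in the shortlist's screening scores does not establish a fall in hire quality. Conversely, a rise in hire quality after parity is adopted does not establish that the earlier process treated the groups differently.

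Second, the downside is limited in every monotone model. With 30% women and a long shortlist, parity retains at least about 80% of expected quality. The upside is about 25% under MLR, and without MLR it has no bound independent of $K$.

Third, the gains in monotone models depend on the manager ignoring the screening score. If she ranked candidates by $q(S,H)$, the replacement coupling would weakly lower every replaced value, and parity could not help. A firm that makes its screener informative in ways the manager does not use should therefore not presume the sign of the cost.

### Future Work

We have not determined the best constant in Proposition 4. Proposition 5 leaves open the corresponding characterization for several hires or for uniform quality. Our extremal models are constructed, and where real hiring processes fall within the bounds is an empirical question.

## Appendix

## A Proofs

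### A.1 Upper Bound under a Monotone Likelihood Ratio

**The displaced set is uniform.** Let $m$ be the first rank at which some gender has $k$ members, and let $T=\{m+1,\dots,K\}$. Then $D$ consists of the members of $T$ of that gender. Condition on the scores, on $m$, and on all genders outside $T$. This fixes $A$ and $|D|$, and $D$ is a uniformly random subset of $T$ of that size.

We may therefore pass from $U$ to $P$ in steps. Each step replaces a uniformly random surviving member of $T$ with the next member of $A$.

**One step.** Let $L$ be the current list, let $\ell=|L\cap U|$, and let $T'=L\cap T$. Note that $\ell>|C|\ge n_h$. Let $L_j$ be the list after replacing $j\in T'$. We claim that
$$\frac1{|T'|}\sum_{j\in T'}V(L_j)\le\left(1+\frac1{\ell-n_h}\right)V(L). \tag{A.1}$$

Call the unhired member of $L$ with the highest $H$ the *runner-up*. Under the replacement coupling, the hires change only if $j$ was hired. His place then goes to his replacement or to the runner-up $i$, and neither has a higher $H$ than $j$. So $q$ can rise only if the place goes to $i$ and $i<j$. Thus
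$$\begin{aligned}V(L_j)-V(L)&\le\sum_{i\in L,\ i<j}E[q_i(H_i)\mathbf 1\{j\text{ hired},\ i\text{ runner-up}\}]\\&\le\sum_{i\in L,\ i<j}E[q_i(H_i)\mathbf 1\{i\text{ hired},\ j\text{ runner-up}\}].\end{aligned}$$
For the second inequality, exchange the values of $H_i$ and $H_j$. This gives the larger value to $i$, so it weakly raises $q_i$ and, by MLR, the joint density.

Summing over $j$ gives
$$\sum_{j\in T'}\bigl(V(L_j)-V(L)\bigr)\le E\Bigl[\mathbf 1\{\text{runner-up}\in T'\}\sum_{i\text{ hired}}q_i(H_i)\Bigr].$$

Now condition on the identities and manager scores of the hires. The other manager scores are independent, each truncated above at the lowest hired score. A common truncation preserves the likelihood ratio order, which implies stochastic order. By Lemma 1 with one hire and $w=1$, the probability of being runner-up is nonincreasing in rank.

At least $\ell-n_h$ members of $L\cap U$ are unhired, and those in $T'$ are the lowest-ranked of them. So the runner-up lies in $T'$ with conditional probability at most $|T'|/(\ell-n_h)$. This proves (A.1).

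**Iteration.** The factors in (A.1) for $\ell=K,K-1,\dots,|C|+1$ multiply to $(K-n_h+1)/(|C|-n_h+1)$. Since $|C|$ is independent of the scores, averaging gives the bound in Proposition 2. Its limit follows from Lemma 2 and bounded convergence. □

### A.2 Upper Bound in Monotone Models

Let $n_h=1$ and let $k$ be large. Fix the screening scores and genders, and define
$$G=\prod_{l\le K}F_l,\qquad G_r=\prod_{l\le K,\ l\ne r}F_l,\qquad N=\sum_{r\le K}E[q_r(H_r)].$$
Then $V(U)=\sum_{r\le K}E[q_r(H_r)G_r(H_r)]$.

**Step 1: the added candidates.** Use the replacement coupling. If the hire from $P$ lies in $A$, the hire from $U$ has both scores at least as high. If the hire from $P$ lies in $C$, that candidate beats the rest of $C$. Hence
$$V(P)\le V(U)+\sum_{r\in C}E\Bigl[q_r(H_r)\prod_{l\in C\setminus\{r\}}F_l(H_r)\Bigr]. \tag{A.2}$$

**Step 2: the remaining competition.** Suppose $\Delta+1\le k^{2/3}$, and put $b=c-k^{-1/3}$. Every initial segment of $\{1,\dots,K\}\setminus\{r\}$ has at least a fraction $b$ of its members in $C$. Up to rank $k$, all of them are in $C$. Up to a rank $j>k$, Lemma 2 gives at least $cj-\Delta-1\ge bj$ members.

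The numbers $-\log F_l(h)$ are nonnegative and nonincreasing in $l$. Summation by parts therefore gives
$$\prod_{l\in C\setminus\{r\}}F_l(h)\le G_r(h)^b. \tag{A.3}$$
If $G_r(h)=0$, then $F_l(h)=0$ for the smallest $l\ne r$. This $l$ lies in $C$, so (A.3) holds in that case too.

**Step 3: the contribution of high winning scores.** Let $\xi=K^{-1/2}$ and choose $y$ with $G(y)=\xi$. Split $V(U)=V_{\rm lo}+V_{\rm hi}$ according to whether the winning score is at most $y$ or above $y$. Let
$$w_r=\Pr(r\text{ is hired from }U,\ H_r>y).$$
These numbers sum to $1-\xi$ and are nonincreasing by Lemma 1. The numbers $E[q_r(H_r)]$ are also nonincreasing. Apply Chebyshev's inequality first in $H_r$ and then in $r$:
$$V_{\rm hi}=\sum_rE[q_r(H_r)G_r(H_r)\mathbf 1\{H_r>y\}]\ge\sum_rE[q_r(H_r)]\,w_r\ge\frac{(1-\xi)N}{K}. \tag{A.4}$$

**Step 4: combining the bounds.** For $h>y$ we have $G_r(h)\ge\xi$, so $G_r(h)^b\le\xi^{b-1}G_r(h)$. For $h\le y$ we use Hölder's inequality. Together these give
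$$\sum_rE[q_r(H_r)G_r(H_r)^b]\le\xi^{b-1}V_{\rm hi}+V_{\rm lo}^{\,b}N^{1-b}.$$
The weighted arithmetic–geometric mean inequality gives $V_{\rm lo}^{\,b}V_{\rm hi}^{1-b}\le b^b(1-b)^{1-b}V(U)$. With (A.2)–(A.4), we obtain
$$V(P)\le\left[1+K^{(1-b)/2}+b^b(1-b)^{1-b}\Bigl(\frac K{1-\xi}\Bigr)^{1-b}\right]V(U).$$
Since $c<1$ and $K^{c-b}\to1$, the bracket equals $(1+o(1))c^c(1-c)^{1-c}K^{1-c}$.

If instead $\Delta+1>k^{2/3}$, then (A.2) and (A.4) still give $V(P)\le V(U)+N=O(K)\,V(U)$. This event is independent of the scores and has probability $e^{-\Omega(k^{1/3})}$, so it adds $o(1)$ to the bound on $\rho$. This proves the upper bound in Proposition 3. □

### A.3 Extremal Examples

Let $S$ and $Z$ be independent uniforms on $[0,1]$. Call an applicant *strong* if $S>1-u$ and a *star* if $S>1-\eta$, where $\eta<u$. Say the applicant has a *hit* if $Z>1-\tau$. Let $Y_L$ count the strong applicants on list $L$.

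In each example, $H$ is nondecreasing in $S$ for fixed $Z$, and $Q$ is a nondecreasing function of $(S,H)$. So each model is monotone.

We will let $\eta\to0$ with the other parameters fixed. There is exactly one star with probability $n\eta+O(\eta^2)$, and there are more with probability $O(\eta^2)$. A lone star ranks first and is on every list.

In the first three examples, take $u=(K+K^{2/3})/n$. This is below 1 for large $K$, because $K\le2pn$. By the Chernoff bound, the numbers of strong women and strong men are each within $K^{2/3}/3$ of their means, except with probability $e^{-\Omega(K^{1/3})}$. Outside that event,
$$Y_U=K,\qquad Y_P=k+pK+O(K^{2/3})=cK+O(K^{2/3}). \tag{A.5}$$
The same holds given a lone star as $\eta\to0$, since this changes each count by at most one.

**Example for Proposition 1.** Let $H=Z+\mathbf 1\{\text{strong}\}$, which has MLR, and let $Q=\mathbf 1\{H>2-\tau\}$. Given $Y_L$, the expected total quality of the hires is $\tau Y_L+O(\tau^2)$. As $\tau\to0$, $\rho$ tends to $E[Y_P]/E[Y_U]=c+o(1)$.

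**Example for Proposition 2.** Keep this $H$ and let $Q=\mathbf 1\{\text{star}\}$. A lone star is hired with probability $\min(1,n_h/Y_L)$. By (A.5), $\rho$ tends to $1/c+o(1)$ as $\eta\to0$.

**Example for Proposition 3.** Let $Q=\mathbf 1\{\text{star}\}$ and
$$H=\begin{cases}Z+2&\text{for a strong applicant with a hit,}\\Z+1&\text{for a star without a hit,}\\Z&\text{otherwise.}\end{cases}$$
A lone star is hired in two cases: no strong member of the list has a hit, or the star has a hit and the largest $Z$ among the strong members. Given $Y_L=Y$, this has probability
$$g(Y)=(1-\tau)^Y+\frac{1-(1-\tau)^Y}{Y}.$$
Put $x=c/(1-c)$ and choose $\tau$ so that $(1-\tau)^K=x/K$. Then $\tau K^{2/3}\to0$. By (A.5), given a lone star,
$$E\,g(Y_U)=(1+o(1))\frac{x+1}K,\qquad E\,g(Y_P)=(1+o(1))\Bigl(\frac xK\Bigr)^c.$$
As $\eta\to0$, $\rho$ tends to the ratio of the second quantity to the first, which is $(1+o(1))c^c(1-c)^{1-c}K^{1-c}$.

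**Example for Proposition 4.** Fix $t$ with $2<t<1/p$. Since $1+pt<2<t$, we can fix $a>0$ so large that
$$e^{-a(1+pt)}>e^{-2a}+e^{-at}. \tag{A.6}$$
Take $u=tk/n$ and $\tau=a/k$. Let $Q=\mathbf 1\{H>1\}+\mathbf 1\{\text{star}\}/(n\eta)$, where
$$H=\begin{cases}Z+3&\text{for a strong applicant with a hit,}\\Z+2&\text{for a star without a hit,}\\Z+1&\text{for an applicant who is not strong and has a hit,}\\Z&\text{otherwise.}\end{cases}$$
As $\eta\to0$, the value of a list $L$ tends to $1-(1-\tau)^{|L|}+E\,g(Y_L)$, with the expectation taken given a lone star.

Let $Y^*$ count all strong applicants, so that $Y^*/k\to t$ in probability. The top-$j$ list has $Y_L=\min(j,Y^*)$, and so $g(Y_L)\le(1-\tau)^j+(1-\tau)^{Y^*}+\tau$. Its limiting value is therefore at most $1+e^{-at}+o(1)$, uniformly in $j$.

For the parity list, $Y_P/k\to1+pt$ in probability. Its limiting value is $1-e^{-2a}+e^{-a(1+pt)}+o(1)$. By (A.6), this is larger by a fixed margin. □

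### A.4 Gaussian Model: When the Cost Is Nonnegative

Write $H=\theta S+\sigma\varepsilon$, where $\varepsilon$ is standard normal and independent of $S$. Let $\varrho=\phi/\Phi$, which is decreasing.

**Lemma 3.** *Consider $2k$ candidates whose scores are fixed means plus independent standard normal noise. One has mean $t$. The others have means $\mu_i\ge0$, and at least $k$ of these are at least $m\ge0$. Let $\Psi(t)$ be the expected noise of the highest scorer. Then $\Psi(m)\ge\Psi(0)$.*

*Proof.* Let $M$ be the highest score among the other candidates, attained by $I$. Then
$$\Psi(t)=E[\varepsilon_I]+E[(\varepsilon-\varepsilon_I)\mathbf 1\{\varepsilon>M-t\}].$$
Since $\varepsilon_I=M-\mu_I$, differentiating gives $\Psi'(t)=E[(\mu_I-t)\phi(M-t)]$.

The density of $M$ at $h$, jointly with $I=i$, is $\varrho(h-\mu_i)\prod_l\Phi(h-\mu_l)$. After integrating $\Psi'$ over $[0,m]$, it suffices to show for each $h$ that
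$$\sum_ia(\mu_i)J(\mu_i)\ge0,\qquad\text{where } a(x)=\varrho(h-x),\quad J(x)=\int_0^m(x-t)\phi(h-t)\,dt.$$

Both $a$ and $J$ are nondecreasing, and $J(m)\ge0$. So each term with $\mu_i\ge m$ is at least $a(m)J(m)\ge0$. At most $k-1$ of the means are below $m$, and we pair each such mean $x$ with a distinct mean that is at least $m$. Dropping the nonnegative integrals over $[0,x]$, it remains to prove
$$a(x)\int_x^m(t-x)\phi(h-t)\,dt\le a(m)\int_x^m(m-t)\phi(h-t)\,dt. \tag{A.7}$$

Let $z=(x+m)/2$ and $\bar t=2z-t$. Then $\phi(h-\bar t)/\phi(h-t)=e^{(\bar t-t)(h-z)}$.

If $h<z$, then $\phi(h-\bar t)\ge\phi(h-t)$ for $t\ge z$. Hence $\int_x^m(t-z)\phi(h-t)\,dt\le0$. The left integral in (A.7) is thus at most the right one, and $a(x)\le a(m)$.

If $h\ge z$, reflect the left integral to get $\int_x^m(m-t)\phi(h-\bar t)\,dt$. Then (A.7) follows from
$$\frac{\phi(h-\bar t)}{\phi(h-t)}\le e^{(m-x)(h-z)}=\frac{\phi(h-m)}{\phi(h-x)}\le\frac{a(m)}{a(x)}.\qquad\square$$

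**Proof of sufficiency in Proposition 5.** Suppose $\theta=0$. Then $V(L)$ is $\theta^S$ times the average screening score on $L$, plus a term that depends only on $K$. The list $U$ maximizes this average.

Now suppose $\theta>0$ and $\alpha\le0$. By (3.1),
$$q(S,H)=\frac{\theta^S}{\theta}H-\frac{\alpha\sigma}{\theta}\varepsilon,$$
so $q$ is a nonnegative combination of $H$ and $\varepsilon$. By the replacement coupling, parity does not raise the hire's expected $H$. We show the same for $\varepsilon$.

The manager maximizes $\mu_r+\varepsilon_r$, where $\mu_r=\theta(s_r-s_K)/\sigma$. First lower the means of the displaced candidates to 0, one at a time. The top $k$ are never displaced, so Lemma 3 applies at every step.

Next lower all these means together, from 0 to those of the replacements, keeping the noise terms fixed. The winner changes only if the old winner was one of these candidates. That candidate won with the smallest mean on the list, and so had the largest noise term. Hence the winner's noise does not rise in this step either. □

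### A.5 Gaussian Model: When the Cost Is Negative

Let $\theta>0$, $\alpha>0$, and $k/n\to\gamma\in(0,p)$. Constants below do not depend on $n$. Choose $B>0$ with $p\,\Phi(B)>\gamma>\bar\Phi(B)$, and put $\kappa=\bar\Phi(B+2)/2$. By Hoeffding's inequality, the following event $\mathcal E$ fails with probability $e^{-\Omega(n)}$:

1. Every member of $U\cup P$ has screening score at least $-B$.
2. Every applicant outside the top $k$ has screening score at most $B$.
3. At least $\kappa n$ of the top $k$ have screening score at least $B+2$.

On $\mathcal E$, pass from $U$ to $P$ by sliding the displaced screening scores down to those of the replacements, one at a time. The sliding score $s$ stays in $[-B,B]$. Let $W(s)$ be the value of the list.

Let $M$ be the highest manager score among the other $K-1$ members, and let $S^*$ be that member's screening score. Let $f$ and $\bar F$ be the density and tail of $\sigma\varepsilon$. With $H=\theta s+\sigma\varepsilon$,
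$$W(s)=E[\alpha S^*+\beta M]+E\bigl[(\alpha(s-S^*)+\beta(H-M))\mathbf 1\{H>M\}\bigr].$$
Differentiating and using (3.1),
$$W'(s)=E\bigl[\theta^S\bar F(M-\theta s)-\alpha\theta(S^*-s)f(M-\theta s)\bigr]. \tag{A.8}$$

Given $M=h$, member $i$ attains the maximum with probability proportional to $\varrho((h-\theta s_i)/\sigma)$. Therefore
$$\Pr(S^*\le B+1\mid M=h)\le\frac{\varrho((h-\theta(B+1))/\sigma)}{\kappa\,\varrho((h-\theta(B+2))/\sigma)},$$
which tends to 0 as $h\to\infty$. We always have $S^*-s\ge-2B$, and $S^*-s\ge1$ when $S^*>B+1$. Also $\bar F(x)/f(x)\to0$ as $x\to\infty$. So there is a constant $h_0$ such that, for $h\ge h_0$ and $|s|\le B$,
$$E[S^*-s\mid M=h]\ge\tfrac12,\qquad\theta^S\bar F(h-\theta s)\le\tfrac{\alpha\theta}4f(h-\theta s).$$

The integrand in (A.8) is bounded above by a constant, and $\Pr(M<h_0)\le\Phi((h_0+\theta B)/\sigma)^{K-1}$. Hence
$$W'(s)\le-\tfrac{\alpha\theta}4E[f(M-\theta s)\mathbf 1\{M\ge h_0\}]+e^{-\Omega(n)}. \tag{A.9}$$
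The total sliding distance is at most $2Bk$. So $V(P)-V(U)\ge-e^{-\Omega(n)}$ throughout $\mathcal E$.

Two further events have probability tending to 1.

- The top score satisfies $s_1\le2\sqrt{\log n}$. In that case $h_0\le M\le4\sqrt{\log n}$ with conditional probability tending to 1, so the expectation in (A.9) is at least $n^{-O(1)}$.
- The total sliding distance is at least 1. Indeed, the $k$th man's score tends to $\bar\Phi^{-1}(\gamma/(1-p))$, which exceeds the limit $\bar\Phi^{-1}(2\gamma)$ of $s_K$. So $\Omega(n)$ displaced men lie a fixed distance above $s_K$.

On these two events and $\mathcal E$, we have $V(P)-V(U)\ge n^{-O(1)}$. The complement of $\mathcal E$ contributes at most $e^{-\Omega(n)}$ in absolute value, by Cauchy–Schwarz and $|Q_{\rm hire}|\le\sum_i|Q_i|$. Thus
$$V_{\rm par}-V_{\rm free}\ge n^{-O(1)}-e^{-\Omega(n)}>0$$
for large $n$. This completes the proof of Proposition 5. □

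### A.6 Two-Person Shortlists

With $\theta^H=\theta\theta^S$, quality is independent of $H$ given $S$, so $q(s,h)=\psi(s)$. For normal quality, $\psi(s)=\theta^Ss$. For uniform quality, $\psi(s)=\Phi\bigl(\theta^Ss/\sqrt{2-(\theta^S)^2}\bigr)$. In both cases $\psi$ does not depend on $\theta$, and $\psi'$ is positive, continuous and bounded.

The unconstrained list is $\{1,2\}$. The parity list is $\{1,r\}$, where $r$ is independent of the scores and $\Pr(r\ge3)>0$. The list $\{1,r\}$ has expected value $E[\psi(s_1)]-R_r$, where
$$R_r=E\bigl[(\psi(s_1)-\psi(s_r))\,\bar\Phi(\omega(s_1-s_r))\bigr],\qquad\omega=\frac{\theta}{\sigma\sqrt2}.$$

Fix $n$ and let $\theta\to1$, so that $\omega\to\infty$. The event that $s_1\in[0,1]$ and $s_1-s_2\in[1/\omega,2/\omega]$ has probability $\Omega(1/\omega)$. Hence $R_2=\Omega(\omega^{-2})$.

For $r\ge3$, the event $s_1-s_r\le t$ requires three scores to lie within $t$ of each other, so it has probability $O(t^2)$. Splitting by the integer part of $\omega(s_1-s_r)$,
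$$R_r=O\Bigl(\omega^{-3}\sum_{i\ge0}(i+1)^3\bar\Phi(i)\Bigr)=O(\omega^{-3}).$$
Thus $R_r<R_2$ for every $r\ge3$ once $\theta$ is close enough to 1. This proves Proposition 6. □
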